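# The Memory Cost of Task Identity Prediction: A Three-Halves Law for Gaussian and Concentrated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-agnostic continual learners keep a summary of each task and use it to route test inputs to the right head. We determine how large this summary must be when the $d$-dimensional features are fixed and their quadratic forms have bounded variance, as Gaussian features do.

Suppose that any two of $T$ tasks differ by $\lambda$ in their energy along some direction, and that the router sees $b$ test inputs from one task. Up to logarithmic factors, the optimal memory is

$$\big(d/(\lambda\sqrt b)\big)^{3/2}\quad\text{bits per task},$$

provided that $\lambda$ is below an absolute constant, $2\le T\le d^{3/4}$, and $\log T\lesssim b\lambda^2\lesssim d$. The upper bound is attained by a replay-free linear sketch that can be summed over federated clients. The lower bound holds for every one-pass learner, even on well-conditioned Gaussian tasks.

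The same exponent governs two-task linear regression with one test input and no separation assumption. Matching joint training to a small constant accuracy takes $\widetilde\Theta(d^{3/2})$ bits, whereas any learner with a single shared linear head needs $\Omega(d^2)$.

## 1 Introduction

A continual learner meets tasks in sequence and cannot return to earlier data. If the features are fixed and the task identity is supplied at test time, it can keep one head per task. Without that identity, it must also remember enough to tell the tasks apart. The difficulty is that each task is summarized before the learner knows what it will have to be distinguished from.

FedProTIP (Cha, Chen and Vikalo, 2025) addresses this problem in federated continual learning. It stores a low-rank basis of each task's activations and performs task identity prediction (TIP) from the size of a test activation's projection on each stored subspace. Its experiments show large gains from routing, and smaller gains at small batch sizes. On domain-incremental data, they also show a trade-off between shared and routed heads. Its theory covers training and leaves TIP aside.

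This raises three questions. Does a low-dimensional difference between tasks imply that a small summary can detect it? How much memory does a test batch save? Can routing help even when one shared head fits all tasks?

We answer these questions for fixed features satisfying a fourth-moment condition (Assumption 1). Our contributions are as follows.

- **A router based on linear sketches.** If tasks are $\lambda$-separated and $b\lambda^2\gtrsim\log T$, it uses $\widetilde O\big((d/(\lambda\sqrt b))^{3/2}+T\big)$ bits per task (Theorem 1).
- **A matching lower bound.** For small $\lambda$, $1\le b\lambda^2\lesssim d$ and at most exponentially many tasks, every learner needs $\Omega\big((d/(\lambda\sqrt b))^{3/2}\big)$ bits per task (Theorem 2). Thus one direction can separate two tasks while no summary of constant rank and logarithmic precision suffices to route them.
- **A separation between routed and shared heads.** For two regression tasks and small constant excess risk, the optimal task-agnostic memory is $\widetilde\Theta(d^{3/2})$. With a shared linear head it is $\widetilde\Theta(d^2)$ (Theorem 3).

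## 2 Related Work

### 2.1 Task-Agnostic Continual Learning

Kim et al. (2022) decompose class-incremental learning into within-task prediction and task prediction. Störk (2026) relates the risk of a task-agnostic predictor to the confusability of the tasks. These results concern the accuracy that routing permits, whereas we study the bits it requires.

GPM (Saha et al., 2021) stores activation subspaces to protect old tasks. FOT (Bakman et al., 2024) estimates such subspaces from securely aggregated sketches, and FedProTIP reuses them for routing. We follow FedProTIP in comparing second-order test statistics with stored reference values.

### 2.2 Memory Bounds in Continual Learning

Dagan, Kur and Shamir (2019) prove $\Omega(d^2)$ streaming lower bounds for learners that must output a linear predictor. Our Theorem 3(c) is an analogue for two Gaussian tasks. Parts (a) and (b) show that routing breaks this quadratic barrier and determine by how much.

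Chen, Papadimitriou and Peng (2022) prove lower bounds for improper continual learners on specially constructed combinatorial classes. We use their view of the test procedure as a third party in a one-way protocol. Li, Wu and Braverman (2025) analyze memory for quadratic regularization on two regression tasks. Xu (2027) obtains a $3/2$ exponent for a different problem: choosing a low-rank update of a multi-output model, at a critical tolerance, for a query revealed after compression. To our knowledge, the memory–batch law for routing and the exponent for unrestricted regression predictors are new.

Several tools come from earlier work. The upper bound uses sign sketches (Alon, Matias and Szegedy, 1999), a back-projection estimate familiar from matrix sensing (Candès and Plan, 2011), and pairwise tournaments (Devroye and Lugosi, 2001).

For the lower bound, spiked Gaussian matrices are standard hard inputs for operator-norm sketching (Li and Woodruff, 2016). Conditioning on a common variable to obtain a direct sum follows Bar-Yossef et al. (2004). Fisher-information bounds for short messages appear in Barnes, Han and Özgür (2020) and Hadar et al. (2019). Hypercontractivity is applied to large subsets of the sphere by Klartag and Regev (2011). Truncated posteriors are used for streaming lower bounds by Pensia et al. (2027), among others.

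## 3 Background and Problem Setup

### 3.1 Problem Formulation

Task $t\in[T]$ is a distribution $P_t$ of features $a\in\mathbb R^d$, possibly with labels. Write $\Sigma_t=\mathbb E[aa^\top]$. In a federated system, $P_t$ is the distribution pooled over clients.

An **$m$-bit learner** computes states

$$M_t=\mathrm{Update}_t(M_{t-1},P_t,\text{seed})\in\{0,1\}^m.$$

It predicts from $M_T$, the seed and the test input. All maps are arbitrary measurable functions, so the learner has unlimited access to the current task. Everything it carries across a task boundary counts, including weights and replayed examples. As in Dagan et al. (2019), the data-independent random seed is free.

We write $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C,d_0$ denote positive absolute constants.

**Assumption 1 (Regular features).** For every task, $\Sigma_t\preceq I$, and $\operatorname{Var}(a^\top Ha)\le4\|H\|_F^2$ for all symmetric $H$.

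Given $\Sigma_t\preceq I$, the variance bound holds for every 1-Lipschitz image of a standard Gaussian, by the Poincaré inequality. This includes Gaussian features and Lipschitz networks applied to Gaussian latent variables.

### 3.2 Task Identity Prediction

Routing by projection size relies on tasks placing different energy in some subspace. We require this of just one direction for each pair.

**Assumption 2 (Separation).** For some $\lambda\in(0,1]$, all $s\ne t$ satisfy $\|\Sigma_s-\Sigma_t\|\ge\lambda$.

A learner **routes with error $\delta$** on a class of task sequences if the following holds for every sequence in the class and every $\tau\in[T]$. Given $b$ independent inputs from $P_\tau$, it outputs $\tau$ with probability at least $1-\delta$ over the seed and the inputs.

### 3.3 Task-Agnostic Regression

Here each task has labels with $\mathbb E y^4\le1$. For known weights $\pi_t>0$ summing to one, define

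$$R_t(f)=\mathbb E_{P_t}(f(a)-y)^2,\qquad R=\sum_t\pi_tR_t,\qquad \mathrm{OPT}=\min_{\|w\|\le1}R(w),$$

where $w$ also denotes the map $a\mapsto w^\top a$. A learner is **$\epsilon$-accurate** if its predictor satisfies $R(f)\le\mathrm{OPT}+\epsilon$ with probability at least $0.9$ over the seed. The predictor sees one input and no task identity.

## 4 Methodology

The method rests on a dichotomy. If two second-moment matrices are far apart in Frobenius norm, a crude sketch of their difference already gives a good test. If they are close, the same sketch recovers their difference accurately in operator norm.

### 4.1 Sketching Task Statistics

For sufficiently large absolute constants $C_1,C_2$, set

$$\ell=\ln\frac{10T^2}{\delta},\qquad k=\Big\lceil C_1\Big(\ell+\frac d\lambda\sqrt{\frac\ell b}\Big)\Big\rceil,\qquad q=\lceil C_2k^{3/2}\rceil,$$

and let $\bar d=\max(k,d)$ and $\lambda'=\lambda k/(72\bar d)$.

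The seed supplies a standard Gaussian matrix $Q\in\mathbb R^{k\times d}$ and independent uniform sign matrices $G_1,\dots,G_q\in\{\pm1\}^{k\times k}$. Put $\Pi=Q/(3\sqrt{\bar d})$. For symmetric $D\in\mathbb R^{k\times k}$, define

$$\mathsf S(D)_i=\langle G_i,D\rangle,\qquad \widehat D=\frac1q\sum_{i=1}^q\mathsf S(D)_i\,\frac{G_i+G_i^\top}2,\qquad \gamma(D)=\frac{\langle\widehat D,D\rangle}{\|\widehat D\|_F},\tag{1}$$

with $\gamma(D)=0$ if $\widehat D=0$. Since $\langle\widehat D,D\rangle=\|\mathsf S(D)\|^2/q$, both $\widehat D$ and $\gamma(D)$ are computable from $\mathsf S(D)$.

During task $t$, the learner rounds the entries of $\Pi\Sigma_t\Pi^\top$ to multiples of $\lambda'/(100k)$. Call the result $\bar\Sigma_t$. The learner stores $\mathsf S(\bar\Sigma_t)$.

### 4.2 Constructing Pairwise Tests

For $s<t$, let $D_{st}=\bar\Sigma_s-\bar\Sigma_t$. Its sketch is the difference of two stored sketches. Define

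$$H_{st}=\begin{cases}\widehat D_{st}/\|\widehat D_{st}\|_F&\text{if }\gamma(D_{st})\ge\lambda',\\ uu^\top&\text{otherwise,}\end{cases}\tag{2}$$

where $u$ is a unit eigenvector of $\widehat D_{st}$ whose eigenvalue has the largest magnitude. Ties are broken by a fixed rule.

While task $t$ is available, the learner stores a reference $\omega_{st}$ within $\lambda'/100$ of $\langle H_{st},\bar\Sigma_t\rangle$. The matrices $H_{st}$ are recomputed when needed.

### 4.3 Task Identification

Split the test batch into $\lceil8\ell\rceil$ equal groups, discarding any remainder. Let $\widehat\omega_{st}$ be the median of the group means of $(\Pi a)^\top H_{st}(\Pi a)$. Task $t$ wins the pair if $|\widehat\omega_{st}-\omega_{st}|\le\lambda'/4$, and task $s$ wins otherwise. Output the task that wins all its pairs, or task 1 if there is none.

Up to rounding, each stored number is a known linear function of $\Sigma_t$. A server can therefore obtain the sketch and then the references in two rounds of summation over clients. The analysis uses only $\|\bar\Sigma_t-\Pi\Sigma_t\Pi^\top\|_F\le\lambda'/100$, so sufficiently accurate empirical moments also suffice.

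## 5 Theoretical Analysis

We bound the memory for routing from both sides and then turn to regression. Proofs are in Appendices A–C.

**Theorem 1 (Memory sufficient for routing).** Let $T\ge2$, $\delta\in(0,1)$ and $b\lambda^2\ge C\ell$. Under Assumptions 1 and 2, the method of Section 4 routes with error $\delta$ using

$$O\big((Tk^{3/2}+T^2)\log(d\ell/\lambda)\big)\ \text{bits}.$$

**Theorem 2 (Memory necessary for routing).** Let $d\ge d_0$, $2\le T\le e^{cd}$, $\lambda\le1/384$ and $1\le b\lambda^2\le cd$. Suppose an $m$-bit learner routes with error $1/3$ on all sequences of centered Gaussian tasks satisfying $I/256\preceq\Sigma_t\preceq I$ and Assumption 2. Then

$$m\ge c\,T\Big(\frac d{\lambda\sqrt b}\Big)^{3/2}.$$

**Corollary 1 (Memory–batch trade-off).** Let $d\ge d_0$, $2\le T\le d^{3/4}$, $\lambda\le1/384$ and $C\log T\le b\lambda^2\le cd$. Under Assumptions 1 and 2, the least memory for routing with error $1/3$ is

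$$\widetilde\Theta\Big(\frac{T\,d^{3/2}}{\lambda^{3/2}\,b^{3/4}}\Big),$$

where the tilde hides powers of $\log(d/\lambda)$.

**Theorem 3 (Routed versus shared heads).** Consider regression under Assumption 1, with $d\ge d_0$.

**(a)** For $T\le e^{d/4}$ and $\epsilon\in(0,1]$, there is an $\epsilon$-accurate learner using $O\big(T^5\epsilon^{-4}d^{3/2}\log(d/\epsilon)\big)$ bits. It routes each input to one of at most $T$ linear heads.

**(b)** There is an absolute $\epsilon_0>0$ such that, for $T=2$ and equal weights, every $\epsilon_0$-accurate learner needs $cd^{3/2}$ bits. This holds even for centered Gaussian features and labels that are noiseless and linear within each task.

**(c)** In the setting of (b), every $\epsilon_0$-accurate learner that outputs a single linear head, of any norm, needs $cd^2$ bits.

**Remarks.** In the range of Corollary 1, routing costs no more than the roughly $d$ bits of a linear head exactly when $b\lambda^2\gtrsim d^{2/3}$, up to logarithms. For two tasks in that range, a router that keeps only $r$ basis vectors per task and a few references, at $O(\log d)$ bits per entry, needs

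$$r\gtrsim\frac{\sqrt d}{(b\lambda^2)^{3/4}\log d}.$$

This cost comes from sequential access. If both tasks were available together, one eigenvector of $D_{12}$ and one reference would route them with $\widetilde O(k)$ bits.

For two regression tasks and fixed $\epsilon\le\epsilon_0$, the picture is as follows. The first upper bound comes from storing both heads, and the last from storing all second moments.

| Inference | Memory in bits |
|---|---|
| Task identity supplied | $\widetilde O(d)$ |
| Task-agnostic, any predictor | $\widetilde\Theta(d^{3/2})$ |
| Task-agnostic, shared linear head | $\widetilde\Theta(d^2)$ |

## 6 Conclusion

For fixed regular features, and in the ranges stated above, a three-halves law governs the memory of both task identification and two-task agnostic regression. Linear sketches attain it, and no form of replay or subspace storage improves on it by more than logarithmic factors.

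Several cases remain open. For $b\lambda^2\gg d$ we prove only the upper bound. We have not shown that the $T^2$ references are necessary, or optimized the dependence on $T$ and $\epsilon$ in Theorem 3(a). The upper bounds do not cover drifting features, and Assumption 1 can fail when one task mixes very different classes.

## References

- N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- Y. Bakman, D. Yaldiz, Y. Ezzeldin, S. Avestimehr. Federated orthogonal training. *ICLR*, 2024.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Z. Bar-Yossef, T. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
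- E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.
- S. Cha, H. Chen, H. Vikalo. FedProTIP: Task-agnostic federated continual learning via replay-free gradient projection. arXiv:2509.21606, 2025.
- X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. *FOCS*, 2022.
- Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
- G. Kim, C. Xiao, T. Konishi, Z. Ke, B. Liu. A theoretical study on solving continual learning. *NeurIPS*, 2022.
- B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
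- H. Li, J. Wu, V. Braverman. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039, 2025.
- Y. Li, D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *RANDOM*, 2016.
- A. Pensia, D. Gupta, K. Verchand, V. Sharan, A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591, 2027.
- G. Saha, I. Garg, K. Roy. Gradient projection memory for continual learning. *ICLR*, 2021.
- J. Störk. Interference and retention in continual learning. arXiv:2607.09202, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- P. Xu. Information required to preserve past learning. arXiv:2612.50215, 2027.

## A Setup and notation

Information is measured in nats, and $\operatorname{Ent}(p)=\mathbb E[p\ln p]-\mathbb E p\,\ln\mathbb E p$. We use the following standard facts. For F1–F3 see Bakry, Gentil and Ledoux (2014), and for F4 see Vershynin (2018).

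**F1 (Bakry–Émery).** On a product of unit spheres $S^{n-1}$, consider a probability density proportional to $e^\Psi$. Suppose the Riemannian Hessian of $\Psi$ is at most $n-2-\alpha$, with $\alpha>0$. Then, for smooth $f$ and smooth $p>0$,

$$\operatorname{Var}f\le\alpha^{-1}\mathbb E\|\nabla f\|^2,\qquad \operatorname{Ent}(p)\le(2\alpha)^{-1}\mathbb E[\|\nabla p\|^2/p].$$

**F2 (Talagrand).** A law at KL divergence $\kappa$ from the standard Gaussian can be coupled to it with mean squared distance at most $2\kappa$. In particular, its mean has squared norm at most $2\kappa$.

**F3 (Nelson).** For $\rho$-correlated standard Gaussian vectors $g,g'$ with $\rho\in[0,1)$, we have $\mathbb E[f(g)f'(g')]\le\|f\|_{1+\rho}\|f'\|_{1+\rho}$.

**F4.** A standard Gaussian $k\times d$ matrix has norm at most $\sqrt k+\sqrt d+t$, except with probability $e^{-t^2/2}$.

## B Proofs for the upper bounds

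### B.1 Auxiliary lemmas

**Lemma 1 (Projection retains a gap).** For fixed symmetric $D\in\mathbb R^{d\times d}$, with probability at least $1-3e^{-k/16}$,

$$\|QDQ^\top\|\ge k\|D\|/8.$$

*Proof.* After rescaling and a change of sign, write $D=uu^\top+D'$ with $\|D\|=\|u\|=1$ and $D'u=0$. The standard Gaussian vector $g=Qu$ is independent of $N=QD'Q^\top$. Let $z$ be a unit eigenvector of $N$ with $|z^\top Nz|=\|N\|$. Except with probability $3e^{-k/16}$, we have $\|g\|^2\ge k/2$ and $\langle g,z\rangle^2\le k/8$.

If $\|N\|\le k/4$, then $\|gg^\top+N\|\ge k/4$. Otherwise $|z^\top(gg^\top+N)z|\ge k/4-k/8$. ∎

**Lemma 2 (A sketch separates or reconstructs).** Let $q\ge Ck$ and fix symmetric $D\in\mathbb R^{k\times k}$. With probability at least $1-4e^{-k}$,

$$\|\widehat D-D\|\le C\Big(\sqrt{\frac kq}+\frac{k^{3/2}}q\Big)\gamma(D).$$

*Proof.* We may assume $F=\|D\|_F>0$. For symmetric $H$,

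$$\langle\widehat D,H\rangle=\frac1q\sum_i\langle G_i,D\rangle\langle G_i,H\rangle.$$

The summands are independent with mean $\langle D,H\rangle$. As products of sub-Gaussian variables, they have sub-exponential norm $O(F\|H\|_F)$. By Bernstein's inequality, the average deviates from its mean by at most $CF\|H\|_F\sqrt{k/q}$, except with probability $2e^{-4k}$.

Apply this to $H=D$ and to $H=uu^\top$ for all $u$ in a $1/4$-net of the sphere of size at most $9^k$. With the stated probability,

$$\langle\widehat D,D\rangle\ge F^2/2,\qquad \|\widehat D-D\|\le\varrho F,\qquad\text{where }\varrho=C\sqrt{k/q}.$$

The second bound gives $\|\widehat D\|_F\le(1+\varrho\sqrt k)F$. Hence $F\le2(1+\varrho\sqrt k)\gamma(D)$. Substituting this into the second bound proves the lemma. ∎

### B.2 Proof of Theorem 1

**Step 1: the seed.** Take $C_1\ge16$, so that $k\ge16\ell$. Apply F4 and Lemma 1, and then Lemma 2 conditionally on $Q$. Except with probability $(1+7T^2/2)e^{-\ell}$, we have $\|\Pi\|\le1$ and, for all $s<t$,

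$$\|D_{st}\|\ge0.98\lambda',\qquad \|\widehat D_{st}-D_{st}\|\le\gamma(D_{st})/5.$$

**Step 2: each test has a gap.** In the first case of (2), $\langle H_{st},D_{st}\rangle=\gamma(D_{st})\ge\lambda'$. In the second, the reconstruction error is at most $\lambda'/5$, so

$$|u^\top D_{st}u|\ge\|D_{st}\|-2\lambda'/5\ge0.58\lambda'.$$

Thus the means of $(\Pi a)^\top H_{st}(\Pi a)$ under $P_s$ and $P_t$ differ by at least $0.56\lambda'$. The mean under $P_t$ is within $0.02\lambda'$ of $\omega_{st}$.

**Step 3: the batch.** Since $\|H_{st}\|_F=1$ and $\|\Pi\|\le1$, the statistic has variance at most 4. If $k\le d$, then $\lambda'\ge C_1\sqrt{\ell/b}/72$. If $k>d$, then $\lambda'=\lambda/72$. In both cases, large enough constants give each group at least $400/\lambda'^2$ inputs.

By Chebyshev's inequality, a group mean is within $\lambda'/5$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median is that accurate except with probability $e^{-\ell}$. In that event, $|\widehat\omega_{st}-\omega_{st}|$ is at most $0.22\lambda'$ under $P_t$ and at least $0.34\lambda'$ under $P_s$.

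A union bound over the pairs containing the true task shows that it wins all of them, with total failure probability at most $10T^2e^{-\ell}=\delta$.

**Step 4: memory.** When $\|\Pi\|\le1$, each sketch coordinate is a multiple of $\lambda'/(100k)$ of magnitude at most $2k^2$. Each of the $Tq+\binom T2$ stored numbers therefore takes $O(\log(d\ell/\lambda))$ bits. When $\|\Pi\|>1$, the learner stores nothing. ∎

### B.3 Proof of Theorem 3(a)

**Step 1: stored statistics.** Use (1) in dimension $k=d$, without projection, and with $q=\lceil C(T/\epsilon)^4d^{3/2}\rceil$. Round $\Sigma_t$ and $c_t=\mathbb E[ya]$ to a grid of spacing $\epsilon/(100d)$, obtaining $\bar\Sigma_t$ and $\bar c_t$. Store $\mathsf S(\bar\Sigma_t)$ and $\bar c_t$.

Call a pair *far* if $\gamma(D_{st})\ge\gamma_0:=112T/\epsilon$, and *near* otherwise. By Lemma 2, with probability at least $0.9$, every near pair satisfies $\|\widehat D_{st}-D_{st}\|\le\epsilon/(100T)$. Fix such a seed.

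The map $D\mapsto\widehat D$ is linear. Hence the error is at most $\epsilon/100$ for any two tasks in the same connected component of the graph of near pairs.

**Step 2: one head per component.** During task $t$, the learner knows $\bar\Sigma_t$ in full. For each $s$ in the current component $\mathcal C$ of $t$, it forms $\bar\Sigma_t+\widehat D_{st}$, which is within $\epsilon/50$ of $\Sigma_s$ in operator norm. Since

$$R_s(w)=w^\top\Sigma_sw-2c_s^\top w+\text{constant},$$

it knows the nonconstant part of $R_s$ within $\epsilon/25$ on the unit ball.

It minimizes the $\pi$-weighted sum of these estimates over the ball and rounds the minimizer toward zero on the grid. The result is stored as $w_{\mathcal C}$. Each $R_s$ is 4-Lipschitz on the ball. So, for a minimizer $w^*$ defining OPT,

$$\sum_{s\in\mathcal C}\pi_sR_s(w_{\mathcal C})\le\sum_{s\in\mathcal C}\pi_s\big(R_s(w^*)+\epsilon/2\big).\tag{3}$$

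A component changes only when a new task joins it. Therefore (3) holds for every final component.

**Step 3: routing.** For a far pair $s<t$, put $H=\widehat D_{st}/\|\widehat D_{st}\|_F$. The reference

$$\langle H,\bar\Sigma_t\rangle=\frac{\langle\mathsf S(D_{st}),\mathsf S(\bar\Sigma_t)\rangle}{q\|\widehat D_{st}\|_F}$$

is computable from memory. Task $t$ wins if $a^\top Ha$ is within $\gamma_0/2$ of it, and $s$ wins otherwise. Select the first task that loses no far pair, or task 1 if there is none. Predict with the head of its component.

Let $a\sim P_\tau$. By Chebyshev's inequality, all far statistics involving $\tau$ are within $\gamma_0/4$ of their means, except with probability $64T/\gamma_0^2$. In that event $\tau$ wins all its far pairs. The selected task is then equal or near to $\tau$, so the head of $\tau$'s component is used.

Assumption 1 gives $\mathbb E(w^\top a)^4\le5$, and hence $\mathbb E(w^\top a-y)^4\le48$, for every stored head. By Cauchy–Schwarz, the exceptional event contributes at most

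$$\sqrt{64T/\gamma_0^2}\,\sqrt{48T}\le\epsilon/2$$

to $R_\tau$. Summing (3) over components proves accuracy. The learner stores $O(Tq)$ numbers of $O(\log(d/\epsilon))$ bits each. ∎

## C Proofs for the lower bounds

### C.1 The hard family

Let $n=\lfloor d/2\rfloor$ be large. For $A\in\mathbb R^{n\times n}$ and $\nu\in(0,1]$, let $P_A$ be the law of

$$a=\tfrac14(z,\;Az+\nu\xi),\qquad z,\xi\sim N(0,I_n)\text{ independent}.$$

For odd $d$, append an independent standard Gaussian coordinate.

If $\|A\|\le3$, then $\Sigma_A\preceq I$, because $(z,\xi)\mapsto(z,Az+\nu\xi)$ has norm at most 4. For $\nu=1$ its inverse also has norm at most 4, so $\Sigma_A\succeq I/256$. The off-diagonal block gives

$$\|\Sigma_A-\Sigma_B\|\ge\|A-B\|/16.\tag{4}$$

For $j\in[J]$, draw independently a matrix $X_j$ with i.i.d. $N(0,1/n)$ entries, standard Gaussian matrices $W_j,W'_j$, and uniform unit vectors $v_j,h_j$. For $\mu\le1/12$ and $\sigma>0$, set

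$$A_j=X_j+\mu v_jh_j^\top+\sigma W_j,\qquad B_j=X_j+\sigma W'_j.\tag{5}$$

Bold letters denote the tuples over all $j$.

A learner can distinguish the two tasks through the spike $v_jh_j^\top$ or through the masks $W_j,W'_j$. Larger masks hide the spike better but are easier to exploit. We bound both possibilities and then balance $\sigma$.

### C.2 Auxiliary lemmas

**Lemma 3 (A short memory reveals little about the spikes).** If $M$ is a function of $\mathbf A$ with at most $2^m$ values, then

$$I(\mathbf v,\mathbf h;M\mid\mathbf X)\le\frac{16\mu^2(m+J)}{\sigma^2n^2}.$$

*Proof.* Put $Y_j=X_j+\mu v_jh_j^\top$ and $p_x(\mathbf Y)=\Pr(M=x\mid\mathbf Y)$. After discarding states of probability zero, each $p_x$ is smooth and positive, since it is a Gaussian convolution of an indicator. Let $\Gamma_{xj}=\nabla_{Y_j}p_x$.

*Step 1: total Fisher information.* Differentiating the Gaussian density gives

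$$\Gamma_{xj}=\sigma^{-1}p_x\,\mathbb E[W_j\mid\mathbf Y,M=x].$$

Given $\mathbf Y$ and $M=x$, the law of $\mathbf W$ has divergence $\ln(1/p_x)$ from the standard Gaussian. F2 and Jensen's inequality give, respectively, for every $\mathbf Y$,

$$\sum_{x,j}\frac{\|\Gamma_{xj}\|_F^2}{p_x}\le\frac2{\sigma^2}\sum_xp_x\ln\frac1{p_x}\le\frac{2m}{\sigma^2},\qquad \sum_x\frac{\|\Gamma_{xj}\|_F^2}{p_x}\le\frac{n^2}{\sigma^2}.\tag{6}$$

*Step 2: log-Sobolev inequality.* The information to be bounded equals $\mathbb E_{\mathbf X}\sum_x\operatorname{Ent}_{\mathbf v,\mathbf h}(p_x)$. Apply F1 with $\Psi=0$. Spherical gradients are projections of Euclidean ones, so

$$I(\mathbf v,\mathbf h;M\mid\mathbf X)\le\frac{\mu^2}n\,\mathbb E\sum_{x,j}\frac{\|\Gamma_{xj}h_j\|^2+\|\Gamma_{xj}^\top v_j\|^2}{p_x}.\tag{7}$$

*Step 3: the gradients cannot align with the spikes.* Given $\mathbf Y$, the pair $(v_j,h_j)$ has density proportional to $e^\Psi$, where $\Psi=n\mu\,v^\top Y_jh$. Along a unit-speed geodesic,

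$$\Psi''=n\mu\,(2\dot v^\top Y_j\dot h-v^\top Y_jh)\le2n\mu\|Y_j\|.$$

If $\|Y_j\|\le3$, this is at most $n/2$, so F1 applies with $\alpha=n/4$. The posterior is invariant under $(v,h)\mapsto(-v,-h)$ and so has mean zero. Applying the Poincaré inequality to linear functions gives

$$\mathbb E[v_jv_j^\top\mid\mathbf Y]\preceq\tfrac4nI,\qquad \mathbb E[h_jh_j^\top\mid\mathbf Y]\preceq\tfrac4nI.$$

Both $\Gamma_{xj}$ and $p_x$ are functions of $\mathbf Y$. The numerator in (7) therefore has conditional mean at most $(8/n)\|\Gamma_{xj}\|_F^2$ when $\|Y_j\|\le3$. It is always at most $2\|\Gamma_{xj}\|_F^2$.

By F4, $\Pr(\|Y_j\|>3)\le e^{-0.4n}$. Using (6), the right side of (7) is at most

$$\frac{\mu^2}n\Big(\frac{16m}{n\sigma^2}+\frac{2Jn^2e^{-0.4n}}{\sigma^2}\Big),$$

which proves the claim for large $n$. ∎

Below, $Z,\Xi\in\mathbb R^{n\times b}$ and $\widetilde W\in\mathbb R^{n\times n}$ are standard Gaussian matrices, independent of each other and of everything else.

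**Lemma 4 (Replacing a mask).** For a standard Gaussian $W\in\mathbb R^{n\times n}$ and any random variable $V$,

$$\mathrm{TV}\big((V,Z,\sigma WZ+\nu\Xi),\,(V,Z,\sigma\widetilde WZ+\nu\Xi)\big)\le\frac\sigma\nu\sqrt{b\,I(W;V)}.$$

*Proof.* For each value of $V$, use F2 to couple $W$ with a standard Gaussian $W^\circ$, independently of $Z$. Then $\mathbb E\|W-W^\circ\|_F^2\le2I(W;V)$. By joint convexity, the KL divergence between the two laws is at most

$$\frac{\sigma^2}{2\nu^2}\,\mathbb E\|(W-W^\circ)Z\|_F^2\le\frac{\sigma^2b}{\nu^2}I(W;V).$$

Pinsker's inequality finishes the proof. ∎

**Lemma 5 (Overlap of diffuse vectors).** Let $v,v'$ be independent, each with density at most $e^\kappa$ relative to the uniform law on $S^{n-1}$. For all real $t$,

$$\mathbb E e^{t\langle v,v'\rangle}\le\exp\big(4(\kappa|t|+t^2)/n\big).$$

*Proof.* Replacing $v'$ by $-v'$ if necessary, assume $t\ge0$. Let $r,r'$ be independent $\chi_n$ variables. The vectors $rv,r'v'$ have densities $f,f'\le e^\kappa$ relative to the standard Gaussian. Hence $\|f\|_{1+\rho},\|f'\|_{1+\rho}\le e^{\kappa\rho}$.

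The density of a $\rho$-correlated Gaussian pair relative to an independent pair is

$$K_\rho(g,g')=(1-\rho^2)^{-n/2}\exp\frac{2\rho\langle g,g'\rangle-\rho^2(\|g\|^2+\|g'\|^2)}{2(1-\rho^2)}.$$

Thus F3 gives $\mathbb E K_\rho(rv,r'v')\le e^{2\kappa\rho}$. Drop the prefactor, which is at least one, and apply Jensen's inequality in $r,r'$. With $\bar r=\mathbb E r$,

$$\mathbb E\exp\frac{\rho\bar r^2\langle v,v'\rangle}{1-\rho^2}\le\exp\Big(2\kappa\rho+\frac{\rho^2n}{1-\rho^2}\Big).$$

Choose $\rho\in[0,1)$ with $t=\rho\bar r^2/(1-\rho^2)$. Since $\bar r^2\ge n-1\ge n/2$, we have $\rho\le2t/n$ and $\rho^2n/(1-\rho^2)\le4t^2/n$. ∎

**Lemma 6 (Weak knowledge of a spike gives no test).** There is an absolute $c_1\in(0,1)$ with the following property. Let $v,h$ be independent uniform unit vectors and $U$ any random variable. Then

$$\mathrm{TV}\big((U,Z,\mu vh^\top Z+\nu\Xi),\,(U,Z,\nu\Xi)\big)\le0.1$$

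in each of these cases:

**(a)** $\nu=1$, $\mu\le1/12$, $\beta:=b\mu^2\le c_1n$, and $I(v,h;U)\le c_1n/\sqrt\beta$.

**(b)** $b=1$, $\mu/\nu=1000$, $n\ge1/c_1$, $h$ is a function of $U$, and $I(v;U)\le c_1n$.

*Proof.* Let $f_U$ be the posterior density, relative to the uniform law, of $(v,h)$ in case (a) and of $v$ in case (b). Let $\mathcal I$ be the corresponding mutual information.

Since $x\ln(1/x)\le1$, the positive part of $\ln f_U$ at the true parameter has mean at most $\mathcal I+1$. By Markov's inequality, the set where $\ln f_U>100(\mathcal I+1)$ has average posterior mass at most $0.01$. Remove this mass and spread it uniformly. At a cost of $0.01$ in total variation, we may therefore assume

$$f_U\le e^\kappa,\qquad \kappa=100\,\mathcal I+101.$$

Fix $U$. Primes will denote a second independent draw from this modified posterior.

*Case (a).* Put $\rho_v=\langle v,v'\rangle$ and $\rho_h=\langle h,h'\rangle$. The second moment of the Gaussian likelihood ratio is

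$$1+\chi^2=\mathbb E\exp\big(\mu^2\rho_v\,h^\top ZZ^\top h'\big).$$

For one column $z$ of $Z$ and $|t|\le1/4$,

$$\mathbb E e^{t\langle h,z\rangle\langle h',z\rangle}=\big[(1-t(\rho_h+1))(1-t(\rho_h-1))\big]^{-1/2}\le e^{t\rho_h+2t^2}.$$

Taking $t=\mu^2\rho_v$ and multiplying over columns gives

$$1+\chi^2\le\mathbb E e^{\beta(\rho_v^2+\rho_h^2)}\le\big(\mathbb E e^{2\beta\rho_v^2}\,\mathbb E e^{2\beta\rho_h^2}\big)^{1/2}.$$

Both marginals of $f_U$ are bounded by $e^\kappa$. For an independent $g\sim N(0,1)$, Lemma 5 yields

$$\mathbb E e^{2\beta\rho_v^2}=\mathbb E e^{2\sqrt\beta\,g\rho_v}\le\mathbb E_g\exp\Big(\frac{8\kappa\sqrt\beta}n|g|+\frac{16\beta}ng^2\Big),$$

and likewise for $\rho_h$. Here $\kappa\sqrt\beta/n\le100c_1+101\sqrt{c_1}$ and $\beta/n\le c_1$. For small $c_1$ we get $\chi^2\le0.01$, which contributes at most $0.05$ in total variation.

*Case (b).* Condition also on $Z=z$. Except with probability $0.003$, the number $s=1000\,h^\top z$ satisfies $|s|\le3000$. In that event Lemma 5 gives, for small $c_1$,

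$$1+\chi^2=\mathbb E e^{s^2\langle v,v'\rangle}\le\exp\big(4(\kappa s^2+s^4)/n\big)\le1.01.$$

The total variation is at most $0.01+0.003+0.05$. ∎

### C.3 Proof of Theorem 2

**Step 1: the task sequence.** In (5), take

$$J=\lfloor T/2\rfloor,\quad \nu=1,\quad \mu=32\lambda,\quad \beta=b\mu^2,\quad \sigma^2=\mu^2n^{-3/2}\beta^{-1/4}.$$

For small $c$, we have $1\le\beta\le c_1n$. Present $P_{A_1},\dots,P_{A_J}$ and then $P_{B_1},\dots,P_{B_J}$. If $T$ is odd, append the task with matrix $0$. Extend the learner arbitrarily to sequences outside the promised class.

By F4 and the chi-square tail bound, the following hold for all $i\ne j$, except with probability $T^2e^{-\Omega(n)}\le0.01$:

$$1/2\le\|X_j\|\le5/2,\qquad \|X_i-X_j\|\ge1,\qquad \|W_j\|,\|W'_j\|\le3\sqrt n.$$

Each scaled mask then has norm at most $3\mu n^{-1/4}\le\mu/4$. So all task matrices have norm at most 3 and pairwise distance at least $\mu/2$. By (4), the sequence belongs to the promised class.

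**Step 2: information in the final state.** Put $U=(\text{seed},\mathbf X,M_T)$ and $V=(U,\mathbf v,\mathbf h)$.

Given the seed, $M_J$ is a function of $\mathbf A$, and $M_T$ is a function of $(M_J,\mathbf X,\mathbf W')$. Moreover, $\mathbf W'$ is independent of $(M_J,\mathbf X,\mathbf v,\mathbf h)$. Independence of the spikes, data processing and Lemma 3 give

$$\sum_jI(v_j,h_j;U)\le I(\mathbf v,\mathbf h;M_J\mid\mathbf X,\text{seed})\le\frac{16\mu^2(m+J)}{\sigma^2n^2}.$$

The masks are independent of each other and of $(\text{seed},\mathbf X,\mathbf v,\mathbf h)$. Hence

$$\sum_j\big(I(W_j;V)+I(W'_j;V)\big)\le m.$$

Let $\eta=(m/J+1)\beta^{3/4}n^{-3/2}$. Some $j$ has both summands at most three times their averages. For this $j$,

$$I(v_j,h_j;U)\le48\eta\,n/\sqrt\beta,\qquad \sigma^2b\,\big(I(W_j;V)+I(W'_j;V)\big)\le3\eta.$$

**Step 3: two tasks are indistinguishable.** Suppose $\eta\le\eta_0$, a small absolute constant. Batches from tasks $j$ and $J+j$ are equivalent to $(Z,A_jZ+\Xi)$ and $(Z,B_jZ+\Xi)$.

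In the first, Lemma 4 replaces $W_j$ by $\widetilde W$. This is valid because the remaining term $(X_j+\mu v_jh_j^\top)Z$ is a function of $(V,Z)$. Next discard $(\mathbf v,\mathbf h)$ from $V$ and use Lemma 6(a) to remove the spike. Adding $(X_j+\sigma\widetilde W)Z$ to both laws in that lemma cannot increase their distance.

In the second batch, Lemma 4 replaces $W'_j$ by $\widetilde W$. Both experiments have now become

$$\big(U,\;Z,\;(X_j+\sigma\widetilde W)Z+\Xi\big).$$

The two original laws of $U$ together with the batch are therefore within $0.1+2\sqrt{3\eta_0}\le0.2$ in total variation.

However, the learner outputs $j$ with probability at least $2/3-0.01$ in the first experiment and at most $1/3+0.01$ in the second. This is a contradiction, so

$$m/J+1>\eta_0\,n^{3/2}\beta^{-3/4}.$$

The right side is at least $\eta_0n^{3/4}\ge2$. Substituting $\beta=1024\,b\lambda^2$ proves the theorem. ∎

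### C.4 Proof of Corollary 1

With $\delta=1/3$, we have $\ell=O(\log T)$ and $k=\widetilde O(d/(\lambda\sqrt b))$. Since $b\lambda^2\le d$, we also have $(d/(\lambda\sqrt b))^{3/2}\ge d^{3/4}\ge T$. The $T^2$ term in Theorem 1 is therefore absorbed, and Theorem 2 matches the remaining term. ∎

### C.5 Proof of Theorem 3(b) and (c)

**Step 1: a jointly solvable pair.** Use (5) with $J=1$, omit the subscripts, and take

$$\mu=1/12,\qquad \nu=\mu/1000,\qquad \epsilon_0=\nu^2/256,\qquad \sigma\le\nu/(6\sqrt n).$$

Task 1 has features $P_A$ and label $0$. Task 2 has features $P_B$ and label $\mu h^\top z/16$. With probability at least $0.99$, we have $\|A\|,\|B\|\le3$ and $\sigma\|W-W'\|\le\nu$.

For a head $w=\frac14(w_1,w_2)$, direct calculation gives

$$512\,R(w)=\|w_1+A^\top w_2\|^2+\|w_1+B^\top w_2-\mu h\|^2+2\nu^2\|w_2\|^2.\tag{8}$$

For odd $d$, any weight on the extra coordinate only increases the risk.

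The choice $(w_1,w_2)=(A^\top v,-v)$ has $\|w\|\le1$ and makes the right side at most $3\nu^2$. Thus $\mathrm{OPT}\le2\nu^2/256$. With probability at least $0.89$, the norm bounds hold and an $\epsilon_0$-accurate learner satisfies

$$R(f)\le3\nu^2/256.\tag{9}$$

**Step 2: information.** Put $U=(\text{seed},X,h,M_2)$ and $V=(U,v)$. Given the seed, $M_1$ depends only on $A$, because the first task has zero labels. The state $M_2$ depends only on $(M_1,X,W',h)$. As in Section C.3,

$$I(v;U)\le I(v,h;M_1\mid X,\text{seed})\le\frac{16\mu^2(m+1)}{\sigma^2n^2},\qquad I(W;V)+I(W';V)\le m.\tag{10}$$

**Step 3: arbitrary predictors.** Take $\sigma=n^{-3/4}$, which is allowed for large $n$. Suppose $m+1\le cn^{3/2}$ for a small $c$. Then $I(v;U)\le c_1n$ and $\sigma\sqrt m/\nu\le0.05$. Repeat Step 3 of Section C.3 with noise $\nu\Xi$ and Lemma 6(b). The laws of $(U,a)$ under the two tasks are within $0.2$ in total variation.

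Now consider the test that chooses whichever of the labels $0$ and $\mu h^\top z/16$ is closer to $f(a)$. It is a function of $(U,a)$. An error requires $|h^\top z|\le0.1$ or $|f(a)-y|\ge\mu/320$.

The first event has probability at most $0.08$. Under (9), each $R_t(f)\le6\nu^2/256$, so Markov's inequality bounds the second by $2400\nu^2/\mu^2<0.01$. The test is therefore correct with probability at least $0.89\cdot0.91>0.8$ under each task. This forces total variation at least $0.6$, a contradiction. Part (b) follows.

**Step 4: a shared head.** Take $\sigma=\nu/(6\sqrt n)$ and suppose $f=w$ is linear. By (8) and (9),

$$\|w_2\|\le\sqrt3,\qquad \|(A-B)^\top w_2+\mu h\|\le2\sqrt3\,\nu.$$

Since $(A-B)^\top w_2=\mu\langle v,w_2\rangle h+\sigma(W-W')^\top w_2$, it follows that

$$\mu\,|1+\langle v,w_2\rangle|\le3\sqrt3\,\nu.$$

Let $\widehat v=w_2/\|w_2\|$, or a fixed unit vector if $w_2=0$. This is a function of $U$, and $|\langle v,\widehat v\rangle|\ge1/2$ with probability at least $0.89$.

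If $v$ and $U$ were independent, that event would have probability at most $2e^{-n/8}$. Data processing for KL divergence gives

$$I(v;U)\ge0.89\,(n/8-\ln2)-\ln2\ge n/10.$$

By (10), $I(v;U)\le C(m+1)/n$. Hence $m\ge cn^2$, which proves (c). ∎
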